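# A superposition proof of the shortest path equivalence for linear positive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohlin, Rantzer and Tegling stated an equivalence between Stochastic Shortest Path (SSP) problems and a class of linear-cost control problems with finite value and nonnegative, column substochastic closed-loop dynamics. This note gives a short, self-contained proof based on two observations. Feasible trajectories can be both added and split, so the optimal cost is linear. The SSP is an unbiased random rounding of the system, so its mean is a feasible trajectory. No value iteration, Perron–Frobenius theory or change of coordinates is used. The proof removes the hypothesis that the constraint matrix is invertible and closes a gap in the original reduction. Without substochasticity, the same observations give an equivalent SSP with countably many states, as well as the known explicit solution to the Bellman equation.

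## 1 Introduction

This note concerns the relation between two optimization problems. In one, a nonnegative state evolves linearly, the inputs are bounded by linear functions of the state, and a linear cost is minimized over an infinite horizon. In the other, the SSP of Bertsekas & Tsitsiklis (1991), a finite Markov chain is steered to a goal at least expected cost. The main result of Ohlin, Rantzer & Tegling (2024, Theorems 3 and 4), cited below as [ORT], is that each can be rewritten as the other. The control problem is there required to have finite value, an invertible constraint matrix $E$, and nonnegative, column substochastic closed-loop matrices.

The proof in [ORT] first changes coordinates to obtain $E=I$. It then takes an optimal feedback from the explicit solution to the Bellman equation in Ohlin, Tegling & Rantzer (2024). Finally, it argues from Schur stability and the Perron–Frobenius theorem that the goal is reached.

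The explicit solution belongs to a line of work that includes Rantzer (2022) and Li & Rantzer (2024). General versions are proved in Pates & Rantzer (2024, Theorem 1) and Li & Bertsekas (2025, Propositions 1 and 2). Both show that value iteration preserves linear functions, pass to a monotone limit, and identify the limit with the optimal cost. The latter work also treats Markov decision problems with distributions as states, following Bertsekas & Shreve (1978, Chapter 9), which is the idea behind the direction from SSP to control.

The proof given here needs none of the three steps of [ORT]. Linearity of the optimal cost is read off directly from infinite trajectories, without computing or iterating the Bellman operator. The SSP is built in the original coordinates, and the two problems are compared by taking one expectation. The goal is reached because every step outside it has a cost. Avoiding the change of coordinates also matters for correctness, since that change can produce negative transition probabilities (Example 1).

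Several ingredients are borrowed. For $E=I$, our SSP is that of [ORT]. Replacing an input sequence by its ratios is modeled on the memoryless policies of Derman & Strauch (1966). Viewing an optimal cost as an infimum of linear functions is familiar from partially observed control, see Åström (1969). The argument that a greedy policy is optimal for nonnegative costs goes back to Strauch (1966). No result from these works is assumed.

Section 2 states the control problem and proves the only lemma. Section 3 proves both directions of the equivalence and the extension to countably many states. Section 4, which the equivalence does not use, recovers the explicit solution. Section 5 concludes.

### 1.1 Notation

Inequalities between vectors or matrices hold entry by entry. We write $\mathbb R^n_+$ for the nonnegative orthant, $e_v$ for the $v$th unit vector and $\mathbf 1$ for the vector of ones. For a vector $w$, $\min\{w,0\}$ is the least among zero and the entries of $w$. A function $f$ from a convex cone to $[0,\infty]$ is called *linear* if $f(\lambda y+\mu z)=\lambda f(y)+\mu f(z)$ for all $\lambda,\mu\ge0$, where $0\cdot\infty=0$.

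## 2 Problem setup

Let $u\in\mathbb R^m$ consist of blocks $u_i\in\mathbb R^{m_i}$, $i=1,\dots,n$, some of which may be empty. Let $E\in\mathbb R_+^{n\times n}$ have rows $E_i^\top$; it is allowed to be singular. For $x\in\mathbb R^n_+$, put

$$U(x)=\{u\ge0:\ \mathbf 1^\top u_i\le E_i^\top x\text{ for all }i\},\qquad g(x,u)=s^\top x+r^\top u,$$

where $s>0$ and $r\ge0$. Given $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $x_0\in\mathbb R^n_+$, the problem is

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{t=0}^\infty g(x(t),u(t))\\
\text{subject to}\quad&x(t+1)=Ax(t)+Bu(t),\quad u(t)\in U(x(t)),\quad x(0)=x_0.
\end{aligned}\tag{1}
$$

Its infimum is denoted $J^*(x_0)$. We say that (1) has *finite value* if $J^*(x_0)<\infty$ for every $x_0\ge0$. Finiteness for a single $x_0$ is covered by Remark 1.

The blocks $B_i$, $r_i$, and the row blocks $K_i$ of a gain $K$, follow the partition of $u$. As in [ORT], let

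$$\mathcal K=\{K\in\mathbb R_+^{m\times n}:\ \text{for each } i,\ \mathbf 1^\top K_i=E_i^\top\text{ or }K_i=0\}.$$

### 2.1 Linearity of the optimal cost

**Assumption 1.** $A+BK\ge0$ for every $K\in\mathcal K$.

The set $U(x)$ is a product of simplices. At a vertex, each block $u_i$ is zero or of the form $e_jE_i^\top x$, so every vertex equals $Kx$ for some $K\in\mathcal K$. By convexity, Assumption 1 gives $Ax+Bu\ge0$ on the whole convex cone

$$\mathcal P=\{(x,u):\ x\ge0,\ u\in U(x)\}.$$

Call $L\in\mathbb R^{m\times n}$ a *vertex gain* if $Le_v$ is a vertex of $U(e_v)$ for every $v$. The feedback $u=Lx$ is then feasible, since $(x,Lx)=\sum_vx_v(e_v,Le_v)\in\mathcal P$.

**Lemma 1.** *Under Assumption 1, $J^*$ is linear on $\mathbb R^n_+$, and some vertex gain is optimal for every $x_0\ge 0$.*

**PROOF.** Nonnegative multiples and sums of feasible trajectories are feasible. Hence $J^*(\lambda y)=\lambda J^*(y)$ for $\lambda\ge0$, and $J^*(y+z)\le J^*(y)+J^*(z)$.

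For the reverse inequality, take any feasible trajectory from $y+z$. By the definition of $U$, its inputs can be written as

$$u_i(t)=\theta_i(t)\,E_i^\top x(t),\qquad \theta_i(t)\in\mathbb R^{m_i}_+,\quad\mathbf 1^\top\theta_i(t)\le1.\tag{2}$$

With the fractions $\theta_i(t)$ held fixed, (2) is a time-varying linear feedback that is feasible from every nonnegative state. Applied from $y$ and from $z$, it produces two feasible trajectories whose sum is the given one. The given trajectory therefore costs at least $J^*(y)+J^*(z)$. Thus $J^*$ is linear.

Consequently $Q(x,u)=g(x,u)+J^*(Ax+Bu)$ is linear on $\mathcal P$. Separating the first input in (1) from the later ones gives

$$J^*(x)=\inf_{u\in U(x)}Q(x,u).\tag{3}$$

For $x=e_v$, linearity shows that the infimum is attained at a vertex. Let this vertex be the $v$th column of $L$. Then $Q(x,Lx)=\sum_vx_vJ^*(e_v)=J^*(x)$ for all $x\ge0$. Along the closed loop $u=Lx$ we obtain, for every $N$,

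$$J^*(x_0)=\sum_{t<N}g(x(t),u(t))+J^*(x(N))\ \ge\ \sum_{t<N}g(x(t),u(t)).$$

So $L$ is optimal. ∎

## 3 The equivalent problem

We use the notion of SSP in [ORT, Definition 1].

**Definition 1.** An SSP consists of a finite set of states, an initial state, and a nonempty set of absorbing goal states. Each state has finitely many actions, and each action has a cost and a distribution for the next state. Costs are zero at goal states and strictly positive elsewhere. In addition, some policy must be *proper*, meaning that it reaches a goal almost surely from every state. The objective is to minimize the expected total cost.

Policies may be randomized and depend on the history. A *stationary* policy assigns one fixed action to each state. We write $V(\xi)$ for the infimum of the expected cost from the state $\xi$, and call a policy *optimal* if it attains $V$ at every state.

### 3.1 Construction

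**Assumption 2.** $\mathbf 1^\top(A+BK)\le\mathbf 1^\top$ for every $K\in\mathcal K$.

Under Assumptions 1 and 2, define a decision process as follows.

- The states are the vectors $e_1,\dots,e_n$ and the goal $0$.
- The actions at the state $\xi$ are the vertices $a$ of $U(\xi)$, with cost $g(\xi,a)$.
- With $y=A\xi+Ba$, the next state is $e_w$ with probability $y_w$, and $0$ with probability $1-\mathbf 1^\top y$.

These numbers are probabilities because $y=(A+BK)\xi$ for some $K\in\mathcal K$. Since $U(0)=\{0\}$, the goal is absorbing and has zero cost. Every step from another state costs at least $\min_vs_v>0$. By construction, the state $\xi_t$ and action $a_t$ at time $t$ satisfy

$$\mathbb E[\xi_{t+1}\mid\xi_0,a_0,\dots,\xi_t,a_t]=A\xi_t+Ba_t.\tag{4}$$

The stationary policies are exactly the rules $a=L\xi$ with $L$ a vertex gain, and we identify the two.

### 3.2 Equivalence

The first theorem contains [ORT, Theorem 3], without the hypothesis that $E$ is invertible.

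**Theorem 2.** *Under Assumptions 1 and 2, the process of Section 3.1 has the following properties.*

*(i) $J^*(x_0)=\sum_v(x_0)_vV(e_v)$ for every $x_0\ge0$.*

*(ii) An optimal stationary policy exists. A stationary policy $L$ is optimal if and only if $u=Lx$ is optimal in (1) for every $x_0\ge0$.*

*(iii) If (1) has finite value, every optimal policy is proper. In particular, the process is an SSP.*

**PROOF.** Run any policy from $e_v$ and put

$$x(t)=\mathbb E\,\xi_t,\qquad u(t)=\mathbb E\,a_t.$$

This is a feasible trajectory of (1), by (4) and the convexity of $\mathcal P$. Since $g$ is linear and nonnegative, its cost equals the expected cost of the policy. Hence $V(e_v)\ge J^*(e_v)$.

For a stationary policy $L$ we get $u(t)=Lx(t)$, so the policy $L$ and the feedback $L$ have the same cost from $e_v$. Taking $L$ from Lemma 1 shows that $V(e_v)=J^*(e_v)$ and that this $L$ is an optimal policy. Both $J^*$ and the cost of a fixed linear feedback are linear in $x_0$, so (i) and (ii) follow.

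A path that never reaches the goal has infinite cost. Such paths have probability zero when the expected cost is finite, which proves (iii). ∎

**Remark 1.** Suppose only that $J^*(x_0)<\infty$ for one $x_0$. Keep the goal and the states with $J^*(e_v)<\infty$, and delete the actions that can leave this set. By linearity, every $e_v$ with $(x_0)_v>0$ is kept. At each kept state, the action $Le_v$ from Lemma 1 survives, because $Q(e_v,Le_v)<\infty$. The proof above then gives an SSP with the same optimal cost for $x_0$, whose optimal stationary policies are optimal feedbacks from $x_0$.

**Example 1.** Let $n=2$, $m_1=1$, $m_2=0$, $s=\mathbf 1$, $r=\tfrac12$ and

$$A=\frac14\begin{bmatrix}3&1\\0&1\end{bmatrix},\qquad B=\frac14\begin{bmatrix}-1\\0\end{bmatrix},\qquad E=\begin{bmatrix}1&1\\0&1\end{bmatrix}.$$

The matrices $A+BK$ with $K\in\mathcal K$ are $A$ and $\operatorname{diag}(\tfrac12,\tfrac14)$, so both assumptions hold. Each of $e_1,e_2$ has the actions $0$ and $1$. Comparing the four stationary policies shows that action $1$ is optimal at both, and $J^*(x)=3x_1+2x_2$.

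In the coordinates $\hat x=Ex$ used in [ORT, Lemma 2], the data become

$$EAE^{-1}=\frac14\begin{bmatrix}3&-1\\0&1\end{bmatrix},\qquad s^\top E^{-1}=\begin{bmatrix}1&0\end{bmatrix}.$$

The construction for $E=I$ would now give a negative probability, and a zero cost outside the goal. The transformed system preserves the cone $E\mathbb R^2_+$, but not the whole orthant. The reduction to $E=I$ thus leaves a gap, although the theorem stated in [ORT] is true by Theorem 2.

The converse, [ORT, Theorem 4], amounts to the fact that every SSP comes from the construction.

**Theorem 3.** *After its goal states are merged, any SSP is the process of Section 3.1 for a problem (1) that has $E=I$, has finite value and satisfies Assumptions 1 and 2. Optimal costs and optimal stationary policies therefore correspond as in Theorem 2.*

**PROOF.** Name the non-goal states $e_1,\dots,e_n$. Number the actions at $e_v$ by $j=0,\dots,m_v$, with a cheapest one first. Let $c_{vj}$ be the cost of action $j$, and $\tau_{vj}\in\mathbb R^n_+$ its vector of transition probabilities to the non-goal states. Take $E=I$ and

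$$Ae_v=\tau_{v0},\qquad s_v=c_{v0}>0,\qquad B_ve_j=\tau_{vj}-\tau_{v0},\qquad (r_v)_j=c_{vj}-c_{v0}\ge0$$

for $j=1,\dots,m_v$. The vertices of $U(e_v)$ are zero and the unit vectors of block $v$, and they reproduce the actions $0,\dots,m_v$. For $K\in\mathcal K$ we have $Ke_v\in U(e_v)$, so $(A+BK)e_v$ is a convex combination of the $\tau_{vj}$. This gives both assumptions.

Since a proper policy exists, each state is joined to the goal by at most $n$ transitions of positive probability. Choosing actions uniformly at random therefore reaches the goal within $n$ steps with probability at least some $\varepsilon>0$, from any state. The expected time to the goal is then at most $n/\varepsilon$. So $V$ is finite, and by Theorem 2(i) so is $J^*$. ∎

### 3.3 Extension

In [ORT, Proposition 5], Assumption 2 is removed by adding scaled copies of the states. The proof of Theorem 2 covers this case too, because it uses the transition probabilities only through (4).

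**Proposition 4.** *Let Assumption 1 hold and let (1) have finite value. There is a process satisfying Definition 1, except that its state set is countable, for which Theorem 2(i) holds. It has an optimal stationary policy, and each such policy defines a linear, possibly time-varying, feedback that is optimal in (1) for every $x_0\ge0$.*

**PROOF.** As $\mathcal K$ is bounded, there is $\rho>1$ with $\mathbf 1^\top(A+BK)\le\rho\mathbf 1^\top$ for all $K\in\mathcal K$. Take the states $0$ and $\rho^ke_v$ for $k=0,1,\dots$, with actions and costs defined as in Section 3.1. From $\xi=\rho^ke_v$, move to $\rho^{k+1}e_w$ with probability $(A\xi+Ba)_w/\rho^{k+1}$, and otherwise to $0$.

Then (4) holds, $\xi_t$ has finitely many possible values for each $t$ and each initial state, and every step outside the goal costs at least $\min_vs_v$. Each vertex gain still defines a policy, since $U(\rho^ke_v)=\rho^kU(e_v)$. As in Theorem 2, it follows that $V(\xi)=J^*(\xi)$ at every state, and that the gain from Lemma 1 is an optimal and proper policy.

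Started from any $e_v$, an optimal stationary policy $\pi$ takes the actions $a_t=L_t\xi_t$, where $L_te_w=\rho^{-t}\pi(\rho^te_w)$. Taking means shows that $u(t)=L_tx(t)$ is optimal from each $e_v$, and hence by linearity from every $x_0$. ∎

## 4 The explicit solution

The result of Ohlin, Tegling & Rantzer (2024), quoted as Theorem 1 in [ORT], is the starting point of the original proof. Here it is a consequence of Lemma 1. Define

$$F(p)=s+A^\top p+\sum_{i=1}^n\min\{r_i+B_i^\top p,0\}E_i.$$

If $r_i+B_i^\top p$ has a negative entry, let $K^p_i=e_jE_i^\top$, where $j$ indexes a least entry. Otherwise let $K^p_i=0$. Minimizing over each simplex separately gives, for $x\ge0$,

$$F(p)^\top x=\min_{u\in U(x)}\big[g(x,u)+p^\top(Ax+Bu)\big],\tag{5}$$

with the minimum attained at $u=K^px$.

**Theorem 5.** *Under Assumption 1, the following are equivalent.*

*(i) Problem (1) has finite value.*

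*(ii) Some $p\ge0$ satisfies $p=F(p)$.*

*(iii) The linear program of maximizing $\mathbf 1^\top p$ over $p\ge0$ and $z\le0$, subject to*

$$p\le s+A^\top p+\sum_iz_iE_i,\qquad z_i\mathbf 1\le r_i+B_i^\top p\quad(i=1,\dots,n),$$

*has bounded value.*

*In that case the vector $p$ in (ii) is unique and is the only maximizing $p$ in (iii). Moreover, $J^*(x_0)=p^\top x_0$ and the feedback $u=K^px$ is optimal.*

**PROOF.** If (i) holds, Lemma 1 gives $J^*(x)=p^\top x$ for some $p\ge0$. Then (3) and (5) give (ii).

Since $E\ge0$, a vector $q$ is feasible in (iii), for some $z$, exactly when $0\le q\le F(q)$. For such $q$, summing (5) along any feasible trajectory gives

$$q^\top x_0\le\sum_{t<N}g(x(t),u(t))+q^\top x(N).\tag{6}$$

A trajectory of finite cost has $x(N)\to0$, because $s>0$. Hence $q^\top x_0\le J^*(x_0)$.

If (ii) holds, then (6) is an equality for $q=p$ and $u=K^px$, so this feedback costs at most $p^\top x_0$. It is therefore optimal, and $J^*(x_0)=p^\top x_0$. This determines $p$ and shows that $q\le p$ for every feasible $q$. We obtain (i), (iii) and the final claims.

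If (iii) holds, the program has a maximizer $p$, since zero is feasible. By (5) and $Ax+Bu\ge0$, the map $F$ is monotone. Thus $0\le p\le F(p)\le F(F(p))$, so $F(p)$ is feasible as well. Maximality of $\mathbf 1^\top p$ forces $F(p)=p$, which is (ii). ∎

The matrix $K^p$ is a vertex gain. Under Assumption 2, it is therefore also an optimal policy for the SSP, by Theorem 2(ii).

## 5 Conclusion

Under Assumptions 1 and 2, the equivalence between problems (1) of finite value and SSP follows from splitting trajectories as in (2) and averaging them as in (4). The argument applies to every nonnegative constraint matrix. The state $e_v$ has $\prod_{i:E_{iv}>0}(m_i+1)$ actions, which is $m_v+1$ for $E=I$ but can be large for dense $E$. By (5), the minimization over these actions can still be carried out one block at a time.

## References

Åström, K. J. (1969), 'Optimal control of Markov processes with incomplete state information II: The convexity of the loss function', *Journal of Mathematical Analysis and Applications* 26, 403–406.

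Bertsekas, D. P. & Shreve, S. E. (1978), *Stochastic Optimal Control: The Discrete-Time Case*, Academic Press.

Bertsekas, D. P. & Tsitsiklis, J. N. (1991), 'An analysis of stochastic shortest path problems', *Mathematics of Operations Research* 16(3), 580–595.

Derman, C. & Strauch, R. E. (1966), 'A note on memoryless rules for controlling sequential control processes', *Annals of Mathematical Statistics* 37(1), 276–278.

Li, Y. & Bertsekas, D. (2025), 'Semilinear dynamic programming: Analysis, algorithms, and certainty equivalence properties', arXiv:2501.04668, version of September 2026.

Li, Y. & Rantzer, A. (2024), 'Exact dynamic programming for positive systems with linear optimal cost', *IEEE Transactions on Automatic Control*; arXiv:2306.02072.

[ORT] Ohlin, D., Rantzer, A. & Tegling, E. (2024), 'Heuristic search for linear positive systems', arXiv:2410.17220.

Ohlin, D., Tegling, E. & Rantzer, A. (2024), 'Optimal control of linear cost networks', *European Journal of Control*, 101068.

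Pates, R. & Rantzer, A. (2024), 'Optimal control on positive cones', arXiv:2407.18774.

Rantzer, A. (2022), 'Explicit solution to Bellman equation for positive systems with linear cost', in *61st IEEE Conference on Decision and Control*, 6154–6155.

Strauch, R. E. (1966), 'Negative dynamic programming', *Annals of Mathematical Statistics* 37(4), 871–890.
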